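# A Gram–Schmidt Proof of the Online Newton Step Regret Bound for Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Godwin's dissertation proves a logarithmic regret bound for an Online Newton Step (ONS) algorithm with a full or block diagonal Hessian approximation. The losses are strongly convex and possibly non-smooth, the subgradients are bounded, and the feasible set is closed, bounded and convex. We prove this bound, with the same hypotheses and constants, using only nearest points and orthogonal bases. Earlier proofs control the Newton steps through determinants or eigenvalues. We instead follow $n$ minimum lengths, one for each coordinate, and the required estimate becomes a single chain of scalar inequalities that holds for every block structure. The same estimate covers Follow the Approximate Leader (FTAL), provided its regularizer is centered at the first iterate. An example shows that this proviso cannot simply be dropped.

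## 1 Introduction

This section describes the theorem, reviews its known proofs and explains what we simplify.

### 1.1 Motivation

A quasi-Newton algorithm for online convex optimization scales each subgradient $y_t$ by the inverse of a growing matrix $Q_t$. For $H_t$-strongly convex losses on a convex set of diameter $D$ in $\mathbb R^n$, with subgradients of norm at most $L$ and $Q_0=\epsilon I_n$, Godwin [1] bounds the regret of such an algorithm by

$$
\frac{nL^2}{2H_{\min}}\log\Big(1+\frac1\epsilon\sum_{t=1}^T H_t\Big)+\frac{\epsilon D^2}{2}. \tag{1.1}
$$

This is the main theorem of [1]. It appears there as Theorem 4 for a full matrix and as Theorem 7 for a block diagonal matrix.

Half of the proof is the usual telescoping argument for projected gradient descent. The other half is a bound on $\sum_t y_t^\top Q_t^{-1}y_t$, often called the elliptical potential lemma, and this is where matrix theory enters. For diagonal $Q_t$ the bound follows from $1-1/a\le\log a$, one coordinate at a time. We show that the same scalar argument works for a full matrix once the coordinate vectors are orthogonalized in a fixed order.

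### 1.2 Related Work

ONS and FTAL are due to Hazan, Agarwal and Kale [2]. They bound the sum above using $\operatorname{trace}(A^{-1}(A-B))\le\log(\det A/\det B)$ and then estimate $\det Q_T$ through its eigenvalues. Godwin [1] and Hazan [3] follow this route.

The shortest proofs we know replace the trace inequality by the matrix determinant lemma, an argument going back at least to Lai and Wei [4]. It is presented by Orabona [5] and remains in use, for example in [6, Appendix A.2]. Gupta, Koren and Singer [7] derive full and diagonal ONS by minimizing a log-determinant potential over positive definite matrices. Carpentier, Vernade and Abbasi-Yadkori [8] avoid determinants by following individual eigenvalues, which requires Weyl's inequality and von Neumann's trace inequality.

The quantities we follow are classical. They are the pivots of the $LDL^\top$ factorization of $Q_t$. Their description as minima underlies a standard proof of Bergström's inequality [9]. Expanding $y^\top Q^{-1}y$ in Gram–Schmidt residuals is familiar from lattice least squares filters [10], and the change of the pivots under a rank one update is studied in [11]; see also [12, Appendix D.7]. Devvrit et al. [13] use triangular factors to compute sparse ONS preconditioners. We claim none of these facts. Our contribution is to use the minimum property of the pivots as the entire proof of the potential estimate, which we have not seen done in a regret analysis.

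### 1.3 Contributions and Outline

- Section 2 states the assumptions and two textbook facts, which are proved in Appendix A. No result from the literature is invoked.
- Section 3 proves (1.1) for full, block diagonal and diagonal matrices at once. The proof uses no determinant, eigenvalue, trace, matrix square root or rank one update formula. We then compare it with the earlier proofs.
- Section 4 derives the same bound for FTAL when its regularizer is centered at the first iterate.
- Section 5 concludes.

## 2 Online Convex Optimization

At iteration $t$ an algorithm chooses $x_t\in\mathcal X$ and then receives a subgradient $y_t\in\partial f_t(x_t)$. Its regret is

$$
R_T=\sup_{x\in\mathcal X}\sum_{t=1}^T\,[f_t(x_t)-f_t(x)].
$$

**Assumption 1.** *The following hold throughout.*

*(a) The set $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed and convex, with Euclidean diameter at most $D$.*

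*(b) Each $f_t:\mathcal X\to\mathbb R$ is $H_t$-strongly convex with respect to $\|\cdot\|_p$, where $H_t>0$ and $p\in\{1,2\}$. That is, for $x,z\in\mathcal X$ and $\theta\in[0,1]$,*

$$
f_t(\theta x+(1-\theta)z)\le\theta f_t(x)+(1-\theta)f_t(z)-\tfrac{H_t}{2}\theta(1-\theta)\|x-z\|_p^2 .
$$

*(c) The subgradients satisfy $\|y_t\|_2\le L$.*

We write $H_{\min}=\min_{t\le T}H_t$, $\;S=\sum_{t=1}^TH_t$ and $\kappa=L^2/H_{\min}$. The coordinate vectors are $e_1,\dots,e_n$.

**Lemma 1 (Strong Convexity).** *For all $x\in\mathcal X$,*

$$
f_t(x)\ge f_t(x_t)+y_t^\top(x-x_t)+\tfrac{H_t}{2}\|x-x_t\|_2^2 .
$$

**Lemma 2 (Nearest Points).** *Let $\|\cdot\|$ come from an inner product, and let $u$ be the point of a convex set $C$ nearest to $z$. Then for all $x\in C$,*

$$
\|x-z\|^2\ge\|x-u\|^2+\|u-z\|^2 .
$$

*If $C$ is affine, then $u-z$ is orthogonal to $x-u$.*

## 3 ONS for Strongly Convex Functions

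This section presents the algorithm and proves the main theorem. Fix any partition of the coordinates into blocks. For a vector $v$, let $v^r\in\mathbb R^n$ agree with $v$ on block $r$ and vanish elsewhere. We write $\langle a,b\rangle_t=a^\top Q_tb$ and $\|a\|_t^2=\langle a,a\rangle_t$.

> **Algorithm 1** Online Newton Step [1]
>
> **Require:** $x_1\in\mathcal X$, $\{H_t\}_{t=1}^T$, $\epsilon>0$ and $Q_0=\epsilon I_n$
>
> **for** $t=1$ to $T$ **do**
>
> 1. $y_t\in\partial f_t(x_t)$
> 2. $v_t=\sqrt{H_t}\,y_t/\|y_t\|_2$, or $v_t=0$ if $y_t=0$
> 3. $Q_t=Q_{t-1}+\sum_r v_t^r\,{v_t^r}^\top$
> 4. $z_{t+1}=x_t-Q_t^{-1}y_t$
> 5. $x_{t+1}=\arg\min_{x\in\mathcal X}\|x-z_{t+1}\|_t$

One block gives Algorithm 6 of [1], and consecutive blocks of equal size give its Algorithm 8.

We need two properties of the growth of the norm,

$$
q_t(w)=\|w\|_t^2-\|w\|_{t-1}^2=\sum_r({v_t^r}^\top w)^2 .
$$

Since $\sum_r\|v_t^r\|_2^2\le H_t$, the Cauchy–Schwarz inequality gives

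$$
q_t(w)\le H_t\|w\|_2^2\qquad\text{for every }w. \tag{3.1}
$$

If $w$ is supported on one block, then $q_t(w)=(v_t^\top w)^2$. Since $y_t=(\|y_t\|_2/\sqrt{H_t})\,v_t$, we get

$$
(y_t^\top w)^2\le\kappa\,q_t(w)\qquad\text{for $w$ supported on one block.} \tag{3.2}
$$

### 3.1 Analysis

We state the two results first and prove them afterwards. Lemma 3 bounds the total squared length of the Newton steps.

**Lemma 3.** *Under Assumption 1, the matrices defined by steps 2 and 3 satisfy*

$$
\sum_{t=1}^T y_t^\top Q_t^{-1}y_t\le n\kappa\log(1+S/\epsilon).
$$

The main theorem follows by telescoping.

**Theorem 1 (Theorems 4 and 7 of [1]).** *Under Assumption 1, for every partition into blocks, every $x_1\in\mathcal X$ and every $\epsilon>0$, Algorithm 1 satisfies*

$$
R_T\le\frac{nL^2}{2H_{\min}}\log\Big(1+\frac1\epsilon\sum_{t=1}^TH_t\Big)+\frac{\epsilon D^2}{2}.
$$

**Proof (Lemma 3).** Define

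$$
E_i=e_i+\operatorname{span}(e_1,\dots,e_{i-1}),\qquad d_{t,i}=\min_{w\in E_i}\|w\|_t^2>0 .
$$

Fix $t$ and let $w_i$ attain $d_{t,i}$. By Lemma 2, $w_i$ is $\langle\cdot,\cdot\rangle_t$-orthogonal to $e_1,\dots,e_{i-1}$, so $w_1,\dots,w_n$ is an orthogonal basis. Each $w_i$ is supported on the block containing $i$. Otherwise, since $Q_t$ is block diagonal, deleting the entries outside that block would give a shorter vector in $E_i$.

Expand $Q_t^{-1}y_t$ in this basis, using $\langle Q_t^{-1}y_t,w_i\rangle_t=y_t^\top w_i$:

$$
y_t^\top Q_t^{-1}y_t
=\sum_{i=1}^n\frac{(y_t^\top w_i)^2}{\|w_i\|_t^2}
\le\kappa\sum_{i=1}^n\Big(1-\frac{\|w_i\|_{t-1}^2}{\|w_i\|_t^2}\Big)
\le\kappa\sum_{i=1}^n\log\frac{d_{t,i}}{d_{t-1,i}}. \tag{3.3}
$$

The first inequality is (3.2). The second uses $\|w_i\|_{t-1}^2\ge d_{t-1,i}$, which holds because $w_i\in E_i$, together with $1-1/a\le\log a$.

Now sum over $t$. The logarithms telescope, $d_{0,i}=\epsilon$, and $d_{T,i}\le\|e_i\|_T^2\le\epsilon+S$ by (3.1). □

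**Proof (Theorem 1).** Fix $x\in\mathcal X$. By Lemma 2, then step 4, and then (3.1) with Lemma 1,

$$
\begin{aligned}
\|x_{t+1}-x\|_t^2&\le\|z_{t+1}-x\|_t^2\\
&=\|x_t-x\|_{t-1}^2+q_t(x_t-x)-2y_t^\top(x_t-x)+y_t^\top Q_t^{-1}y_t\\
&\le\|x_t-x\|_{t-1}^2-2[f_t(x_t)-f_t(x)]+y_t^\top Q_t^{-1}y_t .
\end{aligned}
$$

Sum over $t$, use $\|x_1-x\|_0^2\le\epsilon D^2$, and apply Lemma 3. □

### 3.2 Relation to Earlier Proofs

The telescoping in Theorem 1 is that of [2]. The simplification lies in Lemma 3. The table lists what each argument needs for this step.

| Argument | Bound for one iteration | Bound at time $T$ |
|---|---|---|
| [1, 2, 3] | Trace and log-determinant inequality | Determinant through eigenvalues |
| [4, 5, 6] | Matrix determinant lemma | Determinant through eigenvalues |
| [7] | Log-determinant minimization and the be-the-leader lemma | Determinant through eigenvalues |
| [8] | Spectral theorem, Weyl's and von Neumann's inequalities | Sum of eigenvalues |
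| Lemma 3 | Orthogonal expansion, and $w_i\in E_i$ | $e_i\in E_i$ |

In the last row, both matrix estimates are replaced by the observation that a minimum is at most the value at any feasible point. The orthogonality comes from Lemma 2, which the projection step needs anyway. Theorem 1 therefore requires only the inner product geometry already used to analyze projected gradient descent.

The product $\prod_i d_{t,i}$ equals $\det Q_t$, so the total potential is the familiar one, although the proof never needs this identity. If the determinant lemma and the eigenvalue bound are granted without proof, the standard argument for one block is about as short as ours. What we remove is the need to prove or quote those results.

The usual sharpening also survives. Since $\sum_i\|e_i\|_T^2\le n\epsilon+S$, concavity of the logarithm in the last line of the proof of Lemma 3 replaces $S/\epsilon$ by $S/(n\epsilon)$ in Lemma 3 and in both theorems.

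## 4 FTAL for Strongly Convex Functions

This section is not needed for the main theorem. It applies Lemma 3 to the other algorithm of [1], using the standard analysis of follow the regularized leader [5, 14].

> **Algorithm 2** Follow the Approximate Leader
>
> Run Algorithm 1 with $b_0=\epsilon x_1$ and with step 4 replaced by
>
> $$b_t=b_{t-1}+(Q_t-Q_{t-1})x_t-y_t,\qquad z_{t+1}=Q_t^{-1}b_t .$$

Algorithms 7 and 9 of [1] use $b_0=0$, so they agree with Algorithm 2 when $x_1=0$.

### 4.1 Analysis

The logarithmic term in the next bound is half of that in Theorems 6 and 8 of [1].

**Theorem 2.** *Under Assumption 1, for every partition into blocks, every $x_1\in\mathcal X$ and every $\epsilon>0$, Algorithm 2 with $b_0=\epsilon x_1$ has regret at most (1.1).*

**Proof (Theorem 2).** Let

$$
h_t(x)=\tfrac\epsilon2\|x-x_1\|_2^2+\sum_{s=1}^t\Big[y_s^\top(x-x_s)+\tfrac12q_s(x-x_s)\Big].
$$

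Its gradient is $Q_tx-b_t$, so $h_t(x)$ differs from $\frac12\|x-z_{t+1}\|_t^2$ by a constant, where $z_1=x_1$. Thus $x_{t+1}$ minimizes $h_t$ over $\mathcal X$. Put $m_t=h_t(x_{t+1})$, so that $m_0=0$.

With $u=x_{t+1}-x_t$, Lemma 2 gives $h_{t-1}(x_{t+1})\ge m_{t-1}+\frac12\|u\|_{t-1}^2$. Adding the $t$-th term and completing the square,

$$
m_t\ge m_{t-1}+y_t^\top u+\tfrac12\|u\|_t^2\ge m_{t-1}-\tfrac12y_t^\top Q_t^{-1}y_t .
$$

For $x\in\mathcal X$, Lemma 1 and (3.1) now give

$$
\sum_{t=1}^T[f_t(x_t)-f_t(x)]\le\frac{\epsilon D^2}{2}-h_T(x)\le\frac{\epsilon D^2}{2}-m_T\le\frac{\epsilon D^2}{2}+\frac12\sum_{t=1}^Ty_t^\top Q_t^{-1}y_t .
$$

Lemma 3 concerns only steps 2 and 3, so it applies and finishes the proof. □

### 4.2 Initial Conditions

With $b_0=0$ and an arbitrary feasible set, even the larger bound stated for FTAL in [1] can fail. Take $\mathcal X=[5,6]$, $x_1=5$, $f_t(x)=\frac12(x-6)^2$, $y_t=f_t'(x_t)$ and $H_t=L=D=\epsilon=1$.

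While the iterates remain at $5$ we have $Q_t=t+1$ and $b_t=6t$. Hence $z_{t+1}=6t/(t+1)\le5$ for $t\le5$, and so $x_1=\dots=x_6=5$. This gives $R_6=3$, whereas Theorem 6 of [1] gives $\log7+\frac12<2.5$. The proof in [1] takes $0\in\mathcal X$ without loss of generality, but the algorithm with $b_0=0$ is not translation invariant. The ONS theorems are unaffected.

## 5 Conclusions

We have proved the main theorem of [1] at full strength from strong convexity and the geometry of nearest points. The orthogonal basis changes at every iteration, but the affine sets $E_i$ do not. This allows the scalar argument for diagonal matrices to telescope for every block structure.

## Appendix A Technical Lemmas

Both facts are standard. We include their proofs so that the argument is self-contained.

**Proof (Lemma 1).** For $0<\theta\le1$, the definition of a subgradient and Assumption 1(b) give

$$
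y_t^\top(x-x_t)\le\frac{f_t(x_t+\theta(x-x_t))-f_t(x_t)}{\theta}\le f_t(x)-f_t(x_t)-\tfrac{H_t}{2}(1-\theta)\|x-x_t\|_p^2 .
$$

Let $\theta\to0$ and use $\|\cdot\|_p\ge\|\cdot\|_2$. □

**Proof (Lemma 2).** The function $\theta\mapsto\|u+\theta(x-u)-z\|^2$ on $[0,1]$ is smallest at $0$, so its derivative there, $2\langle u-z,x-u\rangle$, is nonnegative. Expanding $\|(x-u)+(u-z)\|^2$ gives the inequality. If $C$ is affine, the same argument applies to $2u-x\in C$, so the inner product is zero. □
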